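# How Local Are Deviants in a Time Series?

Claude

*Autonomous unpublished manuscript*

## Abstract

A deviant is a point of a time series that is worth storing separately from a histogram. Deviants are defined by a global optimization, and were proposed as a replacement for local definitions of an outlier. We determine how much a local definition must lose.

A local rule decides whether to flag a point of an integer series from its position, the values within distance $r$, and a setting of logarithmically many bits that may be tuned to the whole series. Buckets are placed optimally afterwards. For squared error, there is a rule that matches the error of any representation with $k$ deviants and $b$ buckets using at most $\min\{k,\ b/2+O(k/\sqrt r+1)\}$ extra units of storage. In the worst case, every rule needs $\min\{k,b/2\}-O(1)$ extra units, and needs $\Omega(k/\sqrt r)-O(1)$ even when $b$ is a sufficiently large constant.

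The best worst-case storage ratio for a fixed radius therefore tends to exactly $4/3$ as the radius grows. The same limit holds for every $\ell_p$ error with $1<p<\infty$. For absolute error and maximum error the ratio is $2$, which is also achieved by flagging nothing.

## 1 Introduction

A standard way to find outliers in a time series is to compare each point with a window around it. Median and Hampel filters work in this way [PNAG16], as do many of the methods surveyed in [BCML21]. Jagadish, Koudas and Muthukrishnan [JKM99] objected that such definitions rest on arbitrary choices. They instead selected the points, called *deviants*, whose separate storage most improves a histogram within a fixed total budget. They observed that the resulting notion is partly local and partly global.

Suppose that a window shows the values
$$\ldots,0,0,0,\ 100,\,-100,\,100,\ 0,0,0,\ldots$$
Is the middle point a deviant? As Section 3 shows, the answer can depend on a slight change of level arbitrarily far away. So no window identifies deviants exactly.

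Deviants, however, come with a measure of quality, namely storage, and this measure applies equally to any other way of flagging points. How well does the *best possible* local definition score? Later work has given optimal offline and approximate streaming algorithms for deviants [MSV04], but we know of none that addresses this question.

Two bounds are immediate. Flagging nothing at most doubles the storage, because a deviant can be replaced by two bucket boundaries. Cutting a series of length $N$ into blocks of length $r$ adds about $N/r$ buckets, which can be far more than the entire budget.

We show that the answer for squared error is a factor of $4/3$. A radius of $O(1/\varepsilon^2)$ achieves $4/3+\varepsilon$, up to an additive constant and with no increase in error, however long the series and its buckets are. No fixed radius achieves less than $4/3$. Both statements allow the rule to know its position and to be tuned with logarithmically many bits. They concern the information available in a window, and not running time: our rule comes from the minimax theorem, and its constants are large.

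Section 2 gives background, and Section 3 defines local rules. In Section 4 we construct a rule for a given price of storage, and in Section 5 we convert it into one that meets an error target. Section 6 proves the matching lower bounds, and shows that the factor rises to $2$ for absolute and maximum error.

## 2 Background

Let $X=v_1\cdots v_N$ be a sequence of integers in $[-V,V]$, where $V\ge4$. A *representation* $P=(h,D)$ consists of a real vector $h=(h_1,\ldots,h_N)$ and a set $D$ of positions, its *deviants*. A *jump* is a pair of consecutive positions at which $h$ differs, and $J(h)$ is the number of jumps. The jumps separate $J(h)+1$ *buckets*, and the value of $h$ on a bucket is its *level*.

As in [JKM99], a bucket and a deviant each take one unit of storage. The size and error of $P$ are
$$s(P)=|D|+J(h)+1,\qquad E(P)=\sum_{i\notin D}|v_i-h_i|^p .$$
For $p=\infty$ we put $E(P)=\max_{i\notin D}|v_i-h_i|$. Minimizing $E(P)$ subject to $s(P)\le B$, with $p=2$, is the Optimal Deviant Set problem of [JKM99]. Throughout, $p$ is fixed and constants may depend on it.

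One can also charge a price $\lambda$ per unit of storage and minimize $E(P)+\lambda s(P)$. For $p=2$, this is a case of changepoint detection with the biweight loss, which Fearnhead and Rigaill [FR19] solve by dynamic programming. Their algorithm and those of [MSV04] carry information across the entire series.

The closest general framework is that of clocked time-local algorithms, due to Pacut et al. [PPR+21]. They localize online algorithms by restarting them in blocks. Their theorem requires every sufficiently long input to be expensive, so that restarts are negligible. That condition fails here, since one bucket can span any number of blocks.

We borrow several techniques: shifted blocks [HM85], the combination of solutions obtained at two nearby prices [JV01], and the gasoline lemma as a means of combining them [BBGS11]. We also apply the minimax theorem and then sample from the adversary's distribution, as is done in online learning [BDKP15]. The new ingredients are the exchange inequality of Lemma 2 and the examples showing that it is sharp.

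## 3 Local Rules: Motivation and Definitions

Put a very long run of $1$'s to the left of the window in the Introduction, and a very long run of either $1$'s or $-1$'s to its right. Left untreated, the zigzag $100,-100,100$ contributes a squared error of about $30{,}000$.

If both runs consist of $1$'s, removing this error takes three units of storage, so each unit saves about $10{,}000$. If the runs differ, a jump is needed between them anyway. One more jump puts the zigzag in a bucket of level $100$, and one deviant takes care of the $-100$. Each of these two units saves about $15{,}000$. At a price of $12{,}000$, the middle point is thus a deviant in the second series but not in the first.

A rule that misses this deviant spends four jumps to remove the error, instead of two jumps and one deviant. We will see that this example is essentially the worst one.

**Definition 1** *Fix $N$ and $V$. An $r$-local rule with a $\sigma$-bit setting is a function that decides whether to flag position $i$, given $i$, the values $v_j$ with $|j-i|\le r$, and a string $\theta\in\{0,1\}^\sigma$ common to all positions.*

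The setting models thresholds, global statistics and random seeds. It may be chosen after seeing all of $X$. For a given rule, let $S(X,e)$ be the least size of a representation that has error at most $e$ and whose deviants are exactly the points flagged under some setting.

**Problem 1 (Local Deviant Set)** *Find an $r$-local rule for which $S(X,E(P))$ is close to $s(P)$, for every series $X$ and every representation $P$ of $X$.*

**Definition 2** *The price of locality $\rho_p$ is the infimum of the numbers $\rho$ for which there are constants $r$ and $c$ with the following property. For all $N\ge r$ and all $V$, some $r$-local rule with a setting of at most $c\log(NV)$ bits satisfies $S(X,E(P))\le\rho\,s(P)+c$ for all $X$ and $P$.*

Giving each deviant its own bucket shows that the rule which flags nothing has
$$S(X,E(P))\le s(P)+|D|. \tag{1}$$
Hence $\rho_p\le2$.

## 4 A Rule for a Given Price

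In this section and the next, $1<p<\infty$. We first treat a fixed price $\lambda$. This section allows real data, so by rescaling we may take $\lambda=1$. Put
$$\alpha=\frac1{\max(p,2)},\qquad\beta=\frac1{\min(p,2)},\qquad\gamma=\frac{\alpha^2}{\beta}.$$
Then $\gamma\le\alpha\le1/2\le\beta$. For squared error, all three exponents equal $1/2$.

Let $\phi(x)=|x|^p$. There is a constant $L\ge1$ such that $\phi$ is $L$-Lipschitz on $[-9,9]$ and, for $x,y$ in this interval,
$$L^{-1}|x-y|^{1/\alpha}\ \le\ \phi(x)+\phi(y)-2\phi\!\left(\frac{x+y}2\right)\ \le\ L|x-y|^{1/\beta}. \tag{2}$$
The lower bound is Clarkson's inequality for $p\ge2$, and strong convexity on a bounded interval for $p\le2$. The upper bound holds because $\phi'$ is Hölder continuous there with exponent $\min(p,2)-1$. We set
$$K=14L^3,\qquad\eta=\frac1{2K},\qquad C=\frac{4K^2}{\eta}.$$

### 4.1 Blocks and Contexts

Consider a block of the series, with positions numbered $1,\ldots,n$. To describe the histogram outside it, we add positions $0$ and $n+1$, which carry no data. A *block representation* $P=(h,D)$ has $h=(h_0,\ldots,h_{n+1})$ and $D\subseteq\{1,\ldots,n\}$. Its *context* is $(h_0,h_{n+1})$, and $J(h)$ includes any jumps to the added positions. Define
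$$\operatorname{cost}(P)=E(P)+|D|+J(h),\qquad w(P)=\tfrac12J(h)+\omega(D),$$
where
$$\omega(D)=\sum_{i\in D}\omega_i,\qquad\omega_i=C\min(i,\,n+1-i)^{-\gamma}.$$
The allowance $w(P)$ is what we are prepared to lose, relative to $P$, for not knowing the context. It vanishes when $P$ spends nothing in the block.

Call $P$ *tame* if, for every interval $I\subseteq\{1,\ldots,n\}$ on which $h$ has a constant value $a$, and every real $c$,
$$\sum_{i\in I\setminus D}\phi(v_i-a)\ \le\ 3+\sum_{i\in I\setminus D}\phi(v_i-c). \tag{3}$$
A minimizer of $\operatorname{cost}+w$ for a given context is tame, because changing the level on $I$ adds at most two jumps. Taking $I$ to be one point shows that in a tame representation
$$|v_i-h_i|\le3\qquad(i\notin D). \tag{4}$$

### 4.2 Exchanging Deviants

Let $P=(h,D)$ and $P'=(h',D')$ be tame representations of the same block. We want them to trade deviants while retaining their contexts. An *exchange* is a pair $(g,D')$, $(g',D)$ in which $g$ has the context of $h$ and $g'$ has the context of $h'$. Its *loss* is
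$$\operatorname{cost}(g,D')+\operatorname{cost}(g',D)-\operatorname{cost}(P)-\operatorname{cost}(P').$$

A *break* is a place where $h$ or $h'$ jumps. If there are $q$ breaks, they divide $1,\ldots,n$ into *stretches* $I_0,\ldots,I_q$, on each of which both vectors are constant. The *outer* stretches $I_0$ and $I_q$ may be empty, and they coincide if $q=0$. The others are *inner*.

Put $U=D\cup D'$ and $u(I)=|U\cap I|$. A nonempty stretch $I$ is *light* if $u(I)<\eta|I|^\alpha$, and *heavy* otherwise.

We can *keep* a stretch, by setting $(g,g')=(h,h')$ on it, or *cross* it, by setting $(g,g')=(h',h)$. Crossing leaves the combined error on the stretch unchanged. The next lemma controls the effect of keeping a stretch, and of moving a level slightly.

**Lemma 1** *(a) Let $I$ be a light stretch on which $h=a$ and $h'=a'$. Then $|a-a'|\le K|I|^{-\alpha}$. Keeping $I$ raises the combined error by at most $Ku(I)|I|^{-\alpha}$, which is at most $1/2$.*

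*(b) Let a tame representation be constant on an interval $I$. Moving its level on $I$ by a distance $\Delta\le|I|^{-\beta}$ raises its error by at most $K\Delta|I|^\beta$.*

**proof.** (a) Put $\Delta=|a-a'|$. At least half the points of $I$ lie outside $U$, so $\Delta\le6$ by (4). All arguments of $\phi$ used below therefore lie in $[-9,9]$.

Apply (3) to both representations with $c=(a+a')/2$, move the sums to the left, and add. By (2), each point outside $U$ contributes at least $\Delta^{1/\alpha}/L$. Each point of $U$ contributes at least $-L\Delta$. Thus
$$\frac{|I|\Delta^{1/\alpha}}{2L}\le6+L|I|^\alpha\Delta .$$
With $t=\Delta|I|^\alpha$, this reads $t^{1/\alpha}\le12L+2L^2t$. Since $1/\alpha\ge2$, we get $t\le14L^2$.

Keeping $I$ changes the combined error only at points of $U$, and by at most $L\Delta\le K|I|^{-\alpha}$ at each. Finally, $Ku(I)|I|^{-\alpha}\le K\eta=1/2$.

(b) Let $f(c)$ be the error on $I$ at level $c$, and let $a$ be the present level. Let $d=\pm|I|^{-\beta}$ point in the direction of the move. By (2) and (4),
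$$f(a+d)+f(a-d)-2f(a)\le|I|\,L\,|2d|^{1/\beta}\le4L.$$
Tameness gives $f(a-d)\ge f(a)-3$, so $f(a+d)-f(a)\le4L+3\le K$. By convexity of $f$, moving a fraction $\Delta/|d|$ of the way costs at most $K\Delta/|d|$. ∎

**Lemma 2 (Exchange)** *Any two tame representations $P,P'$ of a block have an exchange with loss at most $w(P)+w(P')$.*

**proof.** Since $q\le J(h)+J(h')$, it suffices to achieve a loss of $q/2+\omega(U)$. Positions $0$ and $n+1$ are always kept. The combined number of jumps changes only where a kept position meets a crossed one. There it rises by at most two, and by at most one if that place is a break.

Every position of an outer stretch $I$ has $\omega_i\ge C|I|^{-\gamma}$. If an outer stretch is heavy, then $\omega(U)\ge C\eta|I|^{\alpha-\gamma}\ge4$. In this case we cross all stretches, at a loss of at most $4$.

Otherwise we keep the outer stretches. By Lemma 1(a), their loss is covered by the weights $\omega_i$ of their own points in $U$. For the inner stretches there are three cases.

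*Case 1: $q\ge4$.* Cross all inner stretches. The further loss is at most $2\le q/2$.

*Case 2: no inner stretch is heavy.* Keep them all. By Lemma 1(a), the further loss is at most $q/2$.

*Case 3: $q\in\{2,3\}$ and some inner stretch is heavy.* There are at most two inner stretches. The union $H$ of the heavy ones is therefore an interval, and it is adjacent to an outer stretch, say $I_0$. Keep the light inner stretch, if there is one, at a loss of at most $(q-2)/2$. It remains to handle $H$ with loss at most $1+\omega(U\cap H)$.

Put $m=|H|$, $F=|I_0|$ and $y=m^\alpha(F+m)^{-\gamma}$. Since $x^\alpha$ is subadditive, $u(H)\ge\eta m^\alpha$. Hence
$$\omega(U\cap H)\ge C\eta y=4K^2y. \tag{5}$$
Cross $H$. This adds at most one jump at each end, so we are done if $4K^2y\ge1$. We are also done if both $h$ and $h'$ jump at the left end of $H$, since no jump is then added there.

Suppose neither holds. Then $y<1/(4K^2)$. It follows that $F>m$, since otherwise $y\ge m^\alpha(2m)^{-\gamma}\ge1/2$. So $I_0$ is nonempty and light. Let $a,a'$ be the levels of $h,h'$ on it, and put $\Delta=|a-a'|$. Lemma 1(a) gives
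$$\Delta m^\beta\le KF^{-\alpha}m^\beta\le2K(F+m)^{-\alpha}m^\beta=2Ky^{\beta/\alpha}\le2Ky\le1. \tag{6}$$

By symmetry, assume that $h'$ does not jump at the left end of $H$. Let $H'$ be the longest initial part of $H$ on which $h'=a'$. Change $g$ on $H'$ from $a'$ to $a$.

Now $g$ has no jump at the left end of $H$, so the combined count there does not rise. No jump is created inside $H$, because $h'$ already jumps after $H'$ unless $H'=H$. The count at the right end still rises by at most one. By Lemma 1(b) applied to $P'$, and by (6), the error rises by at most $K\Delta m^\beta\le2K^2y$. By (5), the loss is within the required bound. ∎

### 4.3 Choosing Deviants without the Context

For a context $z$ and a set $A$, let $\Phi(A,z)$ be the least cost of a block representation with context $z$ and deviants $A$. Let $\Psi(z)$ be the least value of $\operatorname{cost}+w$ in context $z$. Choose a minimizer $P_z$, with deviants $D_z$.

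We can arrange that the family $\mathcal F=\{D_z\}$ has only $O(n^4)$ members. Split $P_z$ into the longest prefix at the left context level, the longest remaining suffix at the right context level, and a middle part. There are $O(n^2)$ such splits. A nonempty middle part has a jump at each end, so it can be replaced by one fixed optimal solution for that interval with free ends. On a prefix or suffix of level $a$, we may take as deviants the points with $\phi(v_i-a)>1+\omega_i$. This gives $O(n)$ sets as $a$ varies.

**Lemma 3** *There is a probability distribution $\pi$ on $\mathcal F$, depending only on the values in the block, such that $\mathbf E_{A\sim\pi}\,\Phi(A,z)\le\Psi(z)$ for every context $z$.*

**proof.** Put $R(A,z)=\Phi(A,z)-\Psi(z)$. Lemma 2, applied to $P_z$ and $P_{z'}$, gives
$$R(D_{z'},z)+R(D_z,z')\le0.$$
Take any distribution on a finite set $Z$ of contexts, and draw $z,z'$ independently from it. By symmetry, $\mathbf E\,R(D_{z'},z)\le0$. So some $A\in\mathcal F$ has $\mathbf E_z R(A,z)\le0$.

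By the minimax theorem for finite games, a single $\pi$ has $\mathbf E_{A\sim\pi}R(A,z)\le0$ for all $z\in Z$. Each context imposes a closed condition on $\pi$, and the distributions on $\mathcal F$ form a compact set. Hence one $\pi$ works for all contexts. ∎

The rule is now as follows. Choose an offset uniformly from $\{0,\ldots,r-1\}$, and cut the series after each position congruent to the offset modulo $r$. In each block of length $r$, flag a set drawn from its distribution $\pi$. At most two blocks are shorter than $r$. In each of these, flag the deviants of a representation that minimizes cost over all contexts. Every decision uses only values within distance $r$.

**Theorem 1** *Let $1<p<\infty$, $\lambda>0$ and $r\ge1$, and let $A$ be the random set flagged by this rule at price $\lambda$. For every real series and every representation $P$ with $k$ deviants and $b$ buckets,*
$$\mathbf E\,\min_g\big[E(g,A)+\lambda s(g,A)\big]\ \le\ E(P)+\lambda\left(k+\tfrac32b+4Ckr^{-\gamma}+4\right).$$
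*The draws in different blocks need not be independent.*

**proof.** Take $\lambda=1$ and $P=(h,D)$. Give the block $[i,j]$ the context $z=(h_{i-1},h_j)$, where $h_0=h_1$. The restrictions of $P$ to the blocks then count each jump of $h$ exactly once.

Adjacent blocks have the same context value at their common end. So if we concatenate any block representations with these contexts, the number of jumps is at most the sum of their jump counts. The minimum in the theorem is thus at most $1+\sum\Phi(A\cap[i,j],z)$, summed over the blocks.

By Lemma 3, the expected contribution of a full block is at most $\operatorname{cost}+w$ of the restriction of $P$. A short block contributes at most the cost of the restriction plus $2$, since changing the context adds at most two jumps.

The allowances for jumps total at most $(b-1)/2$. Averaged over the offset, the allowance for each deviant is at most
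$$\frac{2C}{r}\sum_{d=1}^rd^{-\gamma}\le4Cr^{-\gamma}.$$
Adding these bounds proves the theorem. ∎

## 5 Meeting an Error Target

Theorem 1 bounds a weighted sum of error and size, whereas Problem 1 requires a bound on each. We use the setting to supply the price and the random choices. Assume that $r\le N$, and that the data are again integers.

Little randomness is needed. Draw one number uniformly from $\{1/G,2/G,\ldots,1\}$, and use it in every full block to select a set through the cumulative distribution of $\pi$. Each of the $O(r^4)$ probabilities changes by at most $1/G$. Also $0\le\Phi\le2r+1$, since every point can have its own bucket. For a suitable $G=O(N^5)$, the bound of Theorem 1 therefore grows by at most $\lambda$. Call this number, together with the offset, the *seed*.

We use the prices $2^{-p}N^{-1}(1+1/N)^j$, for $j=0,1,\ldots$, ending with the first one above $NV^p$. A setting either says to flag nothing, or specifies two price–seed pairs and a cyclic interval $Z$ of positions. The first pair determines the flags in $Z$, and the second determines the others. This is an $r$-local rule with a setting of $O(\log N+\log\log V)$ bits.

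**Theorem 2** *Let $1<p<\infty$ and $1\le r\le N$. For every integer series $X$ in $[-V,V]$ and every representation $P$ with $k$ deviants and $b$ buckets, this rule satisfies*
$$S(X,E(P))\ \le\ k+b+\min\left\{k,\ \frac b2+4Ckr^{-\gamma}+11\right\}.$$
*For squared error, $\gamma=1/2$.*

**proof.** The first alternative is (1). For the second, put $e=E(P)$ and $T=k+\frac32b+4Ckr^{-\gamma}+5$. We may assume $e<NV^p$, since otherwise one bucket of level $0$ suffices.

For each price $\lambda$, some seed yields a representation $Q_\lambda$ with
$$E(Q_\lambda)+\lambda s(Q_\lambda)\le e+\lambda T. \tag{7}$$
We take its histogram to be optimal for its deviants at that price.

At the lowest price, comparison with one bucket per point gives $E(Q_\lambda)\le\lambda N=2^{-p}$. A bucket containing two distinct non-deviant integers has error at least $2^{1-p}$. So there is no such bucket, and optimality gives $E(Q_\lambda)=0$.

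At the highest price, (7) gives $s(Q_\lambda)\le T+1$, so we are done if its error is at most $e$. Otherwise there are consecutive prices $\lambda<\lambda'$ whose representations $Q_1,Q_2$ have errors $e_1\le e<e_2$. Let $s_1,s_2$ be their sizes. By (7), $s_2<T$. We may assume $s_1>T$, since otherwise $Q_1$ suffices.

Choose $\mu\in(0,1]$ with $\mu e_1+(1-\mu)e_2=e$. Using (7) at both prices,
$$\mu(s_1-T)\le\frac{\mu(e-e_1)}\lambda=\frac{(1-\mu)(e_2-e)}\lambda\le\left(1+\frac1N\right)(1-\mu)(T-s_2).$$
Since $T<s_1\le2N$, it follows that
$$\mu s_1+(1-\mu)s_2\le T+2. \tag{8}$$

It remains to realize this mixture by one representation. Charge each jump to the position on its right. Let $x_i$ and $y_i$ be the error and storage of $Q_1$ at position $i$, minus those of $Q_2$. Then $|y_i|\le2$. The numbers $\hat x_i=x_i/(e_1-e_2)$ sum to $1$, as do the numbers $\hat y_i=y_i/(s_1-s_2)$.

Start just after a smallest prefix sum of $\hat x_i-\hat y_i$. All cyclic partial sums from there are nonnegative; this is the gasoline lemma. Let $Z$ be the shortest cyclic interval from this start with $\sum_Z\hat y_i\ge\mu$. Then
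$$\sum_Z\hat x_i\ge\mu,\qquad\sum_Zy_i\le\mu(s_1-s_2)+2.$$

Use $Q_1$ on $Z$ and $Q_2$ elsewhere. The deviants of this representation are those flagged under one setting. Its error is at most $e_2+\mu(e_1-e_2)=e$. The ends of $Z$ add at most two jumps, so by (8) its size is at most $T+6$. ∎

## 6 Limits of Local Rules

The lower bounds all hide a few profitable deviants among many points with identical windows. Given $k,b,r$ and $\sigma$, put
$$B=k+b,\qquad M=4B^2r,\qquad\tau=\frac{\sigma}{\log_2(2Br)}.$$
Our series have $N,V\le(2Br)^{O(1)}$, with $N$ and $V$ independent of $\sigma$. Settings of $O(\log NV)$ bits therefore give $\tau=O(1)$.

### 6.1 Hiding Deviants

A series consists of $m$ consecutive *rows*, each divided into $M$ *slots* of equal length. One slot in each row is *live*, and the others are *decoys*. A slot consists of one or more *cells*, each with a designated point, its *probe*. Live slots and decoys have their probes in the same places, with the same windows of radius $r$. Say that a setting *touches* a slot if it flags a probe there.

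**Lemma 4** *For any $r$-local rule with a $\sigma$-bit setting, the live slots can be chosen so that every setting either flags more than $2B$ points or touches at most $\tau$ live slots.*

**proof.** The slots touched by a setting do not depend on which slots are live. Choose the live slots uniformly and independently, and put $j=\lfloor\tau\rfloor+1$. A setting that touches at most $2B$ slots touches at least $j$ live ones with probability at most $(2B/M)^j<2^{-\sigma}$. Take a union bound over the settings. ∎

All our lower bounds are at most $2B$, so we need consider only settings of the second kind.

The *cost of a cell* is its error plus the number of deviants and jumps inside it. For finite $p$, every representation $Q$ satisfies
$$E(Q)+s(Q)\ \ge\ 1+\sum_{\text{cells}}\operatorname{cost}, \tag{9}$$
with equality if $Q$ has no jump between cells. In a given cell, $\chi$ is $1$ if the probe is a deviant of $Q$, and $0$ otherwise.

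We write $[x]^\ell$ for $\ell$ repetitions of $x$. Some constructions use multiples of a number $\delta$ for which $1/\delta$ is an integer. Multiplying by $1/\delta$ afterwards gives an integer series and preserves all comparisons of errors.

### 6.2 Half a Unit per Bucket

We first turn the example of Section 3 into a bound for all rules.

**Theorem 3** *Let $1\le p<\infty$, $r,k\ge1$ and $b\ge3$. There are $N,V\le(2Br)^{O(1)}$ with the following property. For every $r$-local rule with a $\sigma$-bit setting, some series $X$ has a representation $P$ with $k$ deviants and $b$ buckets such that*
$$S(X,E(P))\ \ge\ k+b+\min\left\{k,\left\lfloor\frac{b-1}2\right\rfloor\right\}-\tau-1.$$

**proof.** Let the number of rows $m$ be the minimum in the statement. Each slot is one cell,
$$[a]^\ell\ \ [0]^r\ \ 1,\,-1,\,1\ \ [0]^r\ \ [a']^\ell ,$$
whose probe is the $-1$. Here $a=\pm\delta$, with $a'=-a$ in a live cell and $a'=a$ in a decoy. Each cell begins with the value on which the previous one ended. Put $\ell=3+\lceil16\delta^{-p}\rceil$; the small number $\delta$ is chosen below. Call the two runs of length $\ell$ the *arms*.

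On a decoy, $P$ has level $a$ and no deviant. On a live cell it has level $a$ before the zigzag, $1$ on it, and $a'$ after it, and the probe is a deviant. Either kind of cell costs $P$ at most $3+O(r\delta)$.

We claim that any representation $Q$ pays at least $3-6p\delta$ on a decoy, and at least $4-\chi-6p\delta$ on a live cell. We may assume that it pays less than $4$. It then has at most four buckets and three deviants in the cell. So each arm has at least $4\delta^{-p}$ non-deviant points in some bucket, which we call its *anchor*.

The level of an anchor differs from the value of its arm by less than $\delta$. Hence the two anchors of a live cell have opposite signs and are distinct. Moreover, a zigzag point in an anchor costs at least $(1-2\delta)^p\ge1-2p\delta$, whether or not it is a deviant. This proves the claim when the anchors coincide.

Suppose that they are distinct, with $t$ buckets between them. These account for $t+1$ jumps. Non-deviant values $1$ and $-1$ in a common bucket have total error at least $2$. An intermediate bucket with $j$ zigzag points therefore pays at least $j-1$ for them, unless $j=3$ and the probe is a deviant, in which case it pays at least $1$. The cell thus costs at least
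$$(t+1)+(3-6p\delta-t-\chi)=4-\chi-6p\delta,$$
which proves the claim.

So far $P$ has $m$ deviants and $2m$ jumps. Append $k-m$ cells of the form $c,c+2,c$, and then $b-1-2m$ cells of the form $c,c+2$, where $c$ is always the preceding value. The representation $P$ fits each exactly, using one deviant or one jump respectively. Every representation pays at least $1$ on each of them.

Now $P$ has $k$ deviants, $b$ buckets, and no jump between cells. Choose the live slots by Lemma 4. If the deviants of $Q$ touch at most $\tau$ live slots and $E(Q)\le E(P)$, then (9) gives
$$s(Q)-s(P)\ \ge\ m-\tau-O(mMr\delta).$$
Taking $1/\delta$ to be a sufficiently large constant multiple of $mMr$ makes the last term at most $1$. ∎

### 6.3 Series with Few Buckets

When there are few buckets, the loss comes from uncertainty about the level of the bucket that contains the window. Under squared error, the window determines this level only to within about $1/\sqrt r$. Under absolute or maximum error, the uncertainty need not shrink with $r$ at all.

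**Theorem 4** *Let $r,m\ge1$, let $k$ be a positive multiple of $m$, and let $b=2m+1$. For $p\in\{1,2,\infty\}$ there are $N,V\le(2Br)^{O(1)}$ with the following property. For every $r$-local rule with a $\sigma$-bit setting, some series $X$ has a representation $P$ with $k$ deviants and at most $b$ buckets such that*
$$S(X,E(P))\ \ge\ k+\left(1-\frac\tau m\right)\cdot\begin{cases}k/(3\sqrt r)&\text{if }p=2,\\[2pt] k&\text{if }p=1\text{ or }p=\infty.\end{cases}$$

**proof.** Use $m$ rows, with $k/m$ cells in each slot, and choose the live slots by Lemma 4. In each construction, $P$ has one level on live cells and another on decoys, and its deviants are the $k$ live probes. So it has at most $2m+1$ buckets.

Let $Q$ have error at most $E(P)$ and deviants that touch at most $\tau$ live slots. Let $k'$ be the number of live probes that are not deviants of $Q$. Then $k'\ge(1-\tau/m)k$.

*Squared error.* Put $\delta=1/\lceil4\sqrt r\rceil$. A cell is
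$$[-d]^\ell\ \ [0]^r\ \ 1\ \ [0]^r\ \ [-d]^\ell ,$$
with $d=\delta$ if it is live and $d=0$ otherwise. The probe is the $1$. The representation $P$ has level $-d$, and pays $1+2rd^2$.

Put $\varepsilon=\sqrt{2/(\ell-1)}$. We claim that $Q$ pays at least
$$1+2rd^2+2d(1-\chi)-(2r+3)\varepsilon. \tag{10}$$
The first three terms total at most $13/8$, so we may assume that $Q$ pays less than $2$. It then has at most one jump or deviant in the cell. The bucket of the probe contains a whole arm, so its level is within $\varepsilon$ of $-d$. A non-deviant probe therefore has error at least $1+2d-3\varepsilon$.

If the cell has a jump, or a deviant other than the probe, its cost is at least $2-3\varepsilon$, which suffices. Otherwise it lies in one bucket, and each of the $2r$ zeros next to the probe adds at least $d^2-\varepsilon$. This proves (10).

Choose $\ell=O((kMr)^2)$ so that the terms $(2r+3)\varepsilon$ total at most $1$ over all $kM$ cells. The cell costs of $P$ sum to $E(P)+k$. By (9),
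$$s(Q)\ge k+2\delta k'\ge k+\frac{k'}{3\sqrt r}.$$

*Absolute error.* A cell is
$$a\ \ [0,1]^r\ \ 0,\,2,\,0\ \ [1,0]^r\ \ a ,$$
with $a=0$ if it is live and $a=1$ otherwise. The probe is the $2$, and $P$ has level $a$. With $q=2r+1$, a live cell costs $P$ exactly $q$ and a decoy exactly $q+2$. We claim that $Q$ pays at least $q+1-\chi$ and $q+2$, respectively.

Replacing levels by medians within the cell, we may assume that they lie in $\{0,1,2\}$. Let $J$ count the jumps in the cell, and let $x$ count the points that are deviants or differ from their level. The cost is at least $J+x$. The data change value $2q$ times in a live cell and $2q+2$ times in a decoy. Each change occurs at a jump or next to one of the $x$ points, so $J+2x$ is at least the number of changes. If $J\ge1$, integrality gives $J+x\ge q+1$ and $J+x\ge q+2$, respectively.

Suppose $J=0$. In a decoy, every level differs from at least $q+2$ of the values. In a live cell, a nonzero level differs from the $q+3$ zeros, while level $0$ costs at least $(q-1)+(2-\chi)$. This proves the claim, and (9) gives $s(Q)\ge k+k'$.

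*Maximum error.* A cell is $a\ [0]^r\ 2\ [0]^r\ a$, with $a=-2$ if it is live and $a=0$ otherwise. The probe is the $2$. Let $P$ have level $-1$ on live cells and $1$ on decoys, so that $E(P)=1$.

In $Q$, non-deviant values $2$ and $-2$ cannot share a bucket. A live cell whose probe is not a deviant therefore needs a jump or a deviant on each side of the probe. Every other live cell contains a deviant. Hence $s(Q)\ge k+k'$. ∎

### 6.4 The Price of Locality

**Theorem 5** *The price of locality is $\rho_p=4/3$ for $1<p<\infty$, and $\rho_1=\rho_\infty=2$.*

**proof.** For $x\ge0$ we have
$$\min\{k,\ b/2+x\}\ \le\ \tfrac13k+\tfrac23(b/2+x)\ \le\ B/3+x.$$
For $1<p<\infty$, Theorem 2 thus gives storage $(4/3+O(r^{-\gamma}))B+O(1)$, so $\rho_p\le4/3$.

For the lower bounds, fix the constants $r$ and $c$ of Definition 2. Then $\tau$ is bounded independently of $k$ and $b$. Theorem 3 with $b=2k+1$ gives a representation of size $3k+1$ whose error the rule cannot match with less than $4k-\tau$ units. Letting $k$ grow shows that $\rho_p\ge4/3$.

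For $p\in\{1,\infty\}$, Theorem 4 with $k=m^2$ and $m\to\infty$ gives $\rho_p\ge2$. The reverse inequality is (1). ∎

## 7 Conclusion

We have measured local definitions of an outlier by the storage criterion that defines deviants, allowing them a position counter and a setting of logarithmic length. Under squared error, their worst-case extra storage is $\min\{k,b/2\}$, up to an additive $O(k/\sqrt r+1)$, and the order $k/\sqrt r$ cannot be improved. When deviants greatly outnumber buckets, a window of large constant radius is therefore almost as good as the whole series. The loss that survives at every fixed radius comes from bucket boundaries that are needed for distant reasons and can be shared with a nearby anomaly.

Several questions remain. Our rule solves a game in each block, and it would be useful to know what ratio a simple filter can achieve, particularly one that ignores position. We have determined the dependence on the radius only for $p=2$ among the exponents $1<p<\infty$. The price of locality is also open for piecewise linear representations and for histograms in two dimensions.
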